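# A Short Proof of Stability for Weakly Ergodic Markov Computational Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the stability theorem of Siegelmann, Roitershtein and Ben-Hur [12]. If a Markov computational system is weakly ergodic, then a sufficiently small uniform perturbation of its operators changes its state distribution only slightly, whatever the length of the input. The perturbed system is again weakly ergodic, and it never reverses a verdict. The state space is any measurable space and the alphabet is arbitrary. Our proof of the uniform estimate uses only the definition of weak ergodicity, the triangle inequality, and the fact that Markov operators do not increase distances. It needs no strict contraction, no geometric series, and no information on how the perturbed system forgets its past.

## 1 Introduction

Noise can make a computing device forget. A language is *definite* if, for some $r$, membership of a word of length at least $r$ depends only on its last $r$ letters. Rabin [9] found a condition under which a finite probabilistic automaton recognizes only definite languages and is insensitive to small changes in its transition probabilities. Paz [8] extended these results to weakly ergodic automata with countably many states. Maass and Sontag [6] proved definiteness for recurrent neural networks with Gaussian-like noise.

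Siegelmann, Roitershtein and Ben-Hur [12] placed these models in one framework and stated two principal results for weakly ergodic systems. The first, definiteness [12, Theorem 2], follows directly from the definition. We include its standard proof and claim no improvement on it. The second, stability [12, Theorems 3 and 4], is our subject. Its core is an estimate, uniform over all input words, of the distance between the exact and the perturbed computation.

We know of two ways to obtain this estimate. The shorter is in [1, Appendix C], which supplies a proof omitted from [12]. It removes a prefix of the input from both computations, so it must first show that the perturbed system also forgets. It invokes the representation of Dobrushin's coefficient as an operator norm, two inequalities derived from that representation, and a separate bound for short words. The other way comes from the perturbation theory of Markov chains [7, 5, 11]. It writes the error as a telescoping sum, proves that the terms decay geometrically, and sums the series.

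In this paper we let the perturbed system read the beginning of the word and the exact system read the rest. Moving the point of handover by one letter changes the outcome very little. Moreover, all handovers that precede the last $r$ letters give nearly the same outcome, by the definition of weak ergodicity. These two observations prove the estimate. The norm representation, both auxiliary inequalities and the series are no longer needed, and the argument applies even to nonlinear maps for which no strict contraction is available (Section 6). Dobrushin's inequality, which we prove, is still used to show that the perturbed system is itself weakly ergodic.

The devices involved are not new. The intermediate computations are those of the usual telescoping sum. Comparing two processes only over a final window of time is familiar from particle filters [2] and adaptive Monte Carlo methods [10]. Our contribution is the observation that this alone gives the uniform estimate of [12] in full generality.

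## 2 Markov Computational Systems

We use the model of [12]. Fix an alphabet $\Sigma$ and a measurable space $(\Omega,\mathcal B)$. Write $\mathcal P$ for the probability measures on $(\Omega,\mathcal B)$ and $\mathcal E$ for the finite signed measures, with the norm

$$\|\lambda\|_1=\lambda^+(\Omega)+\lambda^-(\Omega)=\sup_{A\in\mathcal B}\lambda(A)-\inf_{A\in\mathcal B}\lambda(A). \tag{1}$$

Here $\lambda=\lambda^+-\lambda^-$ is the Jordan decomposition. For a bounded linear operator $P$ on $\mathcal E$, put $\|P\|_1=\sup_{\mu\in\mathcal P}\|P\mu\|_1$. We call $P$ a *Markov operator* if $P\mathcal P\subseteq\mathcal P$. Such an operator sends $\lambda^+$ and $\lambda^-$ to positive measures of the same respective masses, so

$$\|P\lambda\|_1\le\|\lambda\|_1\qquad(\lambda\in\mathcal E). \tag{2}$$

**Definition 2.1** A *Markov computational system* (MCS) $\mathcal M$ consists of Markov operators $P_u$, $u\in\Sigma$, an initial distribution $\mu_0\in\mathcal P$, and sets $\mathcal A,\mathcal R\subseteq\mathcal P$ with a gap $\rho\in(0,2]$. This means that $\|\mu-\nu\|_1\ge\rho$ whenever $\mu\in\mathcal A$ and $\nu\in\mathcal R$.

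For $w=u_1\dots u_n$ put $P_w=P_{u_n}\cdots P_{u_1}$, with the identity for the empty word. Thus $P_{xv}=P_vP_x$. The system *accepts* $w$ if $P_w\mu_0\in\mathcal A$ and *rejects* $w$ if $P_w\mu_0\in\mathcal R$. It *recognizes* $L\subseteq\Sigma^*$ if it accepts every word in $L$ and rejects every other word.

## 3 Weakly Ergodic Systems

Dobrushin's coefficient [3] of a Markov operator $P$ is half the diameter of the set $P\mathcal P$. We write

$$\delta(P)=\tfrac12\sup_{\mu,\nu\in\mathcal P}\|P\mu-P\nu\|_1,\qquad \delta_r=\sup_{v\in\Sigma^r}\delta(P_v).$$

Since $P_{xv}\mathcal P\subseteq P_v\mathcal P$, the sequence $\delta_r$ is nonincreasing. Definition 3.1 of [12] therefore reads as follows.

**Definition 3.1** An MCS is *weakly ergodic* if $\delta_r\to0$ as $r\to\infty$.

**Theorem 1** *Every language recognized by a weakly ergodic MCS is definite.*

*Proof.* Choose $r$ with $2\delta_r<\rho$, and let $v\in\Sigma^r$. For any words $x,y$, both $P_{xv}\mu_0$ and $P_{yv}\mu_0$ lie in $P_v\mathcal P$. This set has diameter less than $\rho$, so it cannot meet both $\mathcal A$ and $\mathcal R$. ∎

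The following classical fact [3] gives a test for weak ergodicity. It also shows that Definition 3.1 agrees with the definition in [1], which asks only that some $\delta_r$ be less than $1$. It plays no part in the proof of the uniform estimate, Theorem 3.

**Lemma 3.2** *For a Markov operator $P$ and $\mu,\nu\in\mathcal P$, we have $\|P\mu-P\nu\|_1\le\delta(P)\|\mu-\nu\|_1$. Consequently, an MCS with $\delta_r<1$ for some $r\ge1$ is weakly ergodic.*

*Proof.* We may assume $\mu\ne\nu$. The positive and negative parts of $\mu-\nu$ have the same mass $t=\frac12\|\mu-\nu\|_1$. Hence $\mu-\nu=t(\mu'-\nu')$ with $\mu',\nu'\in\mathcal P$, and $\|P\mu-P\nu\|_1\le2t\,\delta(P)$. Applying this to $k$ successive blocks of $r$ letters gives $\delta_{kr}\le\delta_r^{\,k}$. ∎

## 4 The Stability Theorem

Call $\widetilde{\mathcal M}$ an *$\varepsilon$-perturbation* of $\mathcal M$ if the two systems differ only in their Markov operators and $\|P_u-\tilde P_u\|_1\le\varepsilon$ for every $u\in\Sigma$. The numbers $\delta_r$ always refer to $\mathcal M$.

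**Theorem 2** *Let $\mathcal M$ be a weakly ergodic MCS. There is $\varepsilon>0$, depending only on its operators and on $\rho$, such that every $\varepsilon$-perturbation $\widetilde{\mathcal M}$ has the following properties.*

*(a) $\widetilde{\mathcal M}$ is weakly ergodic.*

*(b) No word is accepted by one system and rejected by the other. In particular, if both recognize a language, they recognize the same one.*

*(c) If $\mathcal M$ recognizes $L$, then so does $\widetilde{\mathcal M}$ once $\mathcal A$ and $\mathcal R$ are replaced by their closed $\rho/3$-neighborhoods in $\mathcal P$. These neighborhoods have gap $\rho/3$.*

This is [12, Theorem 3], with the assertion that the systems recognize the same languages made precise in (b) and (c). Some such reading is necessary, because a perturbed distribution can fall outside $\mathcal A\cup\mathcal R$ (Section 6, Example 1).

Theorem 2 rests on the following estimate, whose second assertion is [12, Theorem 4].

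**Theorem 3** *Let $\widetilde{\mathcal M}$ be an $\varepsilon$-perturbation of an MCS $\mathcal M$. For every $r\ge1$ and every $w\in\Sigma^*$,*

$$\|P_w-\tilde P_w\|_1\le2\delta_r+r\varepsilon. \tag{3}$$

*Hence, if $\mathcal M$ is weakly ergodic, then for each $\alpha>0$ there is $\varepsilon>0$ such that every $\varepsilon$-perturbation satisfies $\|P_w-\tilde P_w\|_1\le\alpha$ for all $w\in\Sigma^*$.*

*Proof.* Fix $\mu\in\mathcal P$ and $w=u_1\dots u_n$. Let the perturbed system read the first $k$ letters and the exact system the rest:

$$\nu_k=P_{u_n}\cdots P_{u_{k+1}}\,\tilde P_{u_k}\cdots\tilde P_{u_1}\,\mu,\qquad 0\le k\le n.$$

Then $\nu_0=P_w\mu$ and $\nu_n=\tilde P_w\mu$. The computations of $\nu_{k-1}$ and $\nu_k$ differ only at the $k$-th letter. That step creates a difference of at most $\varepsilon$, which by (2) the later steps cannot increase. So $\|\nu_{k-1}-\nu_k\|_1\le\varepsilon$, and this settles the case $n\le r$.

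If $n>r$, let $v$ consist of the last $r$ letters of $w$. Both $\nu_0$ and $\nu_{n-r}$ lie in $P_v\mathcal P$, so

$$\|\nu_0-\nu_n\|_1\le\|\nu_0-\nu_{n-r}\|_1+\|\nu_{n-r}-\nu_n\|_1\le2\delta_r+r\varepsilon.$$

For the second assertion, choose $r$ with $\delta_r\le\alpha/4$ and put $\varepsilon=\alpha/(2r)$. ∎

*Proof of Theorem 2.* Take $r$ and $\varepsilon$ as just chosen, with $\alpha=\rho/3\le2/3$. For $v\in\Sigma^r$, every point of $\tilde P_v\mathcal P$ is within $\alpha$ of a point of $P_v\mathcal P$. Hence $\delta(\tilde P_v)\le\delta_r+\alpha\le5/6$, and Lemma 3.2 gives (a). For every word $w$, the distributions $P_w\mu_0$ and $\tilde P_w\mu_0$ are at most $\rho/3$ apart. Since $\mathcal A$ and $\mathcal R$ are at least $\rho$ apart, this gives (b) and (c). ∎

**Remark.** The series method gives a bound linear in $\varepsilon$ [7, 5], which is more than [12] asserts. The proof above recovers such a bound with one change. Suppose $\delta_r<1$ and put $D=\sup_w\|P_w-\tilde P_w\|_1\le2$. For $w=xv$ we have $\nu_0=P_vP_x\mu$ and $\nu_{n-r}=P_v\tilde P_x\mu$, so Lemma 3.2 gives $\|\nu_0-\nu_{n-r}\|_1\le\delta_rD$. Thus $D\le\delta_rD+r\varepsilon$, that is,

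$$\|P_w-\tilde P_w\|_1\le\frac{r\varepsilon}{1-\delta_r}\qquad(w\in\Sigma^*). \tag{4}$$

Solving for the error in this way is a standard step for stationary distributions; see, for example, the proof of Theorem 1 in [13].

## 5 Conditions on Transition Kernels

Suppose now that the operators of both systems come from transition kernels, so that $P_u\mu(A)=\int P_u(x,A)\,\mu(dx)$, and likewise for $\tilde P_u$. Assume that

$$|P_u(x,A)-\tilde P_u(x,A)|\le\beta\qquad(u\in\Sigma,\ x\in\Omega,\ A\in\mathcal B). \tag{5}$$

Integrating against $\mu\in\mathcal P$ and using (1) gives $\|P_u-\tilde P_u\|_1\le2\beta$. We obtain [12, Corollary 3.1].

**Corollary 5.1** *If $\mathcal M$ is weakly ergodic, there is $\beta>0$ such that the conclusions of Theorem 2 hold whenever $\widetilde{\mathcal M}$ differs from $\mathcal M$ only in its kernels and (5) holds.* ∎

The noisy networks of [6] are treated there by means of Doeblin's condition [4]. In its uniform form, this asks for $m\ge1$, $c>0$ and measures $\psi_v\in\mathcal P$ such that $P_v(x,\cdot)\ge c\,\psi_v$ for all $x\in\Omega$ and $v\in\Sigma^m$. Then $P_v\mu-c\,\psi_v$ is a positive measure of mass $1-c$ for every $\mu\in\mathcal P$, and so $\delta_m\le1-c$. By Lemma 3.2 such a system is weakly ergodic. Under (5), the bound (4) shows that its error on any word is at most $2m\beta/c$.

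## 6 Examples

### 1. A Perturbation That Gives No Verdict

Let $\Omega=\Sigma=\{0,1\}$, and let $e_0,e_1$ be the point masses. Set $P_u\mu=\mu(\Omega)e_u$, $\mu_0=e_0$, $\mathcal A=\{e_1\}$ and $\mathcal R=\{e_0\}$. This system has $\delta_1=0$ and recognizes the words ending in $1$. For $0<t<1$, the operators

$$\tilde P_u\mu=\mu(\Omega)\big((1-t)e_u+te_{1-u}\big)$$

form a $2t$-perturbation that neither accepts nor rejects any nonempty word. Thus the proviso in Theorem 2(b) cannot be dropped.

### 2. Stability Without Contraction

The proof of (3) applies unchanged in any metric space $(X,d)$. Let the maps $f_u:X\to X$ be $1$-Lipschitz, and let $g_u:X\to X$ be arbitrary maps with $d(f_u(x),g_u(x))\le\varepsilon$ for all $u$ and $x$. Then for all $r\ge1$, all words $w$ and all $x\in X$,

$$d(f_w(x),g_w(x))\le\sup_{v\in\Sigma^r}\operatorname{diam}f_v(X)+r\varepsilon. \tag{6}$$

Take one letter, $X=[0,1]$, $f(x)=x/(1+x)$ and $g=f+\varepsilon$, where $0<\varepsilon\le1/2$. The iterate $f^r(x)=x/(1+rx)$ has derivative $1$ at $0$, so no iterate is a strict contraction. Nevertheless $\operatorname{diam}f^r(X)=1/(r+1)$, and (6) with $r=\lfloor\varepsilon^{-1/2}\rfloor$ bounds the error by $2\sqrt\varepsilon$.

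This order is correct. We have $f^n(0)=0$, whereas $g^n(0)$ increases to a solution of $x^2=\varepsilon(1+x)$, which is at least $\sqrt\varepsilon$. The bound linear in $\varepsilon$ that a geometric series would give is therefore false here. This confirms that the proof of Theorem 3 does not use contraction implicitly.

### 3. A Perturbation That Does Not Forget

On $X=[0,1]$, take $f=0$ and $g(x)=\min(x,\varepsilon)$ with $0<\varepsilon<1$. Both maps are $1$-Lipschitz, they differ by at most $\varepsilon$, and $f$ forgets its argument in one step. Yet $g^n(X)=[0,\varepsilon]$ for every $n\ge1$. So Theorem 2(a), unlike Theorem 3, fails in the metric setting. Its proof needs some further structure, which Lemma 3.2 supplies.

## References

[1] Ben-Hur, A., Roitershtein, A. and Siegelmann, H. T., On probabilistic analog automata, *Theoretical Computer Science* 320, 2004, pp. 449–464. Our references are to the version arXiv:cs/0304042.

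[2] Del Moral, P. and Guionnet, A., On the stability of interacting processes with applications to filtering and genetic algorithms, *Ann. Inst. H. Poincaré Probab. Statist.* 37, 2001, pp. 155–194.

[3] Dobrushin, R. L., Central limit theorem for nonstationary Markov chains I, II, *Theory Probab. Appl.* 1, 1956, pp. 65–80, 329–383.

[4] Doob, J. L., *Stochastic Processes*, Wiley, 1953.

[5] Erkurşun Özcan, N. and Mukhamedov, F., Uniform ergodicities and perturbation bounds of Markov chains on ordered Banach spaces, arXiv:1605.03650, 2016.

[6] Maass, W. and Sontag, E., Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages, *Neural Computation* 11, 1999, pp. 771–782.

[7] Mitrophanov, A. Yu., Sensitivity and convergence of uniformly ergodic Markov chains, *J. Appl. Probab.* 42, 2005, pp. 1003–1014.

[8] Paz, A., *Introduction to Probabilistic Automata*, Academic Press, 1971.

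[9] Rabin, M. O., Probabilistic automata, *Information and Control* 6, 1963, pp. 230–245.

[10] Roberts, G. O. and Rosenthal, J. S., Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms, *J. Appl. Probab.* 44, 2007, pp. 458–475.

[11] Schuh, K. and Souttar, I., Conditions for uniform in time convergence: applications to averaging, numerical discretisations and mean-field systems, arXiv:2412.05239, 2024.

[12] Siegelmann, H. T., Roitershtein, A. and Ben-Hur, A., Noisy neural networks and generalizations, *Advances in Neural Information Processing Systems* 12 (NIPS 1999), pp. 335–341.

[13] Truquet, L., Local stationarity and time-inhomogeneous Markov chains, arXiv:1610.01290, 2016.
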